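\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{Optimal Algorithms for the Split Variational Inequality Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Split Variational Inequality Problem (SVIP) couples two variational inequalities through a bounded linear operator $A$. We show that it can be solved to accuracy $\varepsilon$ with $O(1/\varepsilon)$ applications of $A$ and $A^{\ast}$, whereas methods of the customary type need order $1/\varepsilon^{2}$. Our first algorithm uses no problem constants. It converges strongly for continuous pseudomonotone operators and attains this rate for Lipschitz ones. Our second algorithm, for monotone Lipschitz operators, is simultaneously optimal in its use of $A$ and of each of the two variational inequalities. We prove matching lower bounds, and show that the acceleration is impossible under a Minty condition alone.
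\end{abstract}

\section{Introduction}

In this paper we determine the cost of solving the \textit{Split Variational Inequality Problem} (SVIP) of Censor, Gibali and Reich \cite{CGR}. Its data are real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, operators $f:H_1\to H_1$ and $g:H_2\to H_2$, and a bounded linear operator $A:H_1\to H_2$. Writing
\[
SOL(D,h):=\{x\in D\mid \ip{h(x)}{y-x}\ge0\text{ for all }y\in D\},
\]
the task is to find a point of
\begin{equation}
\Gamma:=\{x\in SOL(C,f)\mid Ax\in SOL(Q,g)\}.
\end{equation}
We assume throughout that $\Gamma\neq\emptyset$.

The main result of \cite{CGR}, Theorem 6.3 there, asserts weak convergence of
\begin{equation}\label{eq:cgr}
x^{k+1}=U\bigl(x^k+\gamma A^{\ast}(T-I)(Ax^k)\bigr)
\end{equation}
to a point of $\Gamma$, where $U=P_C(I-\lambda f)$, $T=P_Q(I-\lambda g)$, and $\lambda,\gamma$ are suitable step sizes. It assumes that $f$ and $g$ are inverse strongly monotone (ISM) and that
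\begin{equation}\label{eq:extra}
\ip{f(x)}{U(x)-x^{\ast}}\ge0\quad\text{for all }x\in H_1,\ x^{\ast}\in SOL(C,f).
\end{equation}

When $f$ and $g$ have Lipschitz constants $\kappa_1,\kappa_2>0$, we measure accuracy by the natural residuals
\begin{equation}
\begin{aligned}
r_1(x)&:=\|x-P_C(x-f(x)/\kappa_1)\|,\\
r_2(x)&:=\|Ax-P_Q(Ax-g(Ax)/\kappa_2)\|.
\end{aligned}
\end{equation}
An \textit{$A$-call} is one application of $A$ or $A^{\ast}$, an \textit{$f$-call} is one evaluation of $f$ or $P_C$, and a \textit{$g$-call} is one evaluation of $g$ or $P_Q$. The estimates of \cite{CGR} give residuals $O(1/\sqrt N)$ at the best iterate after $N$ $A$-calls.

We improve this theorem by two approaches. The first one (Theorem \ref{th:main}) dispenses with (\ref{eq:extra}) and with any knowledge of $\|A\|$, and replaces the ISM assumption by continuity and pseudomonotonicity. It gives strong convergence to the solution nearest to the starting point. For Lipschitz operators the residuals after $N$ $A$-calls are $O(1/N)$, and even $o(1/N)$ on each fixed problem.

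The second approach (Theorem \ref{th:opt}) works in a product space and treats monotone Lipschitz operators. If $\|A\|\le1$ and $\dist(x^0,\Gamma)\le R$, it reaches $r_1\le\varepsilon_1$ and $r_2\le\varepsilon_2$, for any $\varepsilon_1,\varepsilon_2\in(0,R]$, with
\begin{equation}\label{eq:counts}
O\Bigl(\frac{R}{\varepsilon_2}\Bigr)\ A\text{-calls},\quad
O\Bigl(\frac{R^2}{\varepsilon_1(\varepsilon_1+\varepsilon_2)}\Bigr)\ f\text{-calls},\quad
O\Bigl(\frac{R^2}{\varepsilon_2^2}\Bigr)\ g\text{-calls}.
\end{equation}
No deterministic method can lower the order of any one of these counts, even under the hypotheses of \cite{CGR} and even at the expense of the other two.

Section \ref{sec:earlier} places these results among earlier ones, and Section \ref{sec:prel} collects the tools we need. The two approaches occupy Sections \ref{sec:pseudo} and \ref{sec:product}; the origins of their ingredients are discussed after Theorems \ref{th:main} and \ref{th:opt}. Lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:appl} contains applications.

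\section{The cost of solving a split problem}\label{sec:earlier}

Much of the work that followed \cite{CGR} concerns its hypotheses and its mode of convergence. Moudafi \cite{Moudafi} treated split monotone inclusions without (\ref{eq:extra}), and Byrne, Censor, Gibali and Reich \cite{BCGR} gave strongly convergent methods for split null point problems. Strong convergence for the SVIP without the ISM assumption was obtained in \cite{IMM}. Pseudomonotone non-Lipschitz operators, with $\|A\|$ unknown, are treated in \cite{OAM}, and quasimonotone operators in \cite{Peter}. Results of this kind customarily assume uniform continuity and, beyond the monotone case, some form of weak sequential continuity. We need neither.

We know of no earlier method for the general SVIP with a worst-case order better than $1/\sqrt N$ in the number of $A$-calls. Theorem \ref{th:lower}(ii) gives a reason. No deterministic method that makes a bounded number of $g$-calls per $A$-call can do better, whatever inertial terms, anchors or step size rules it employs.

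Two known sources of acceleration do not apply directly. When $f=g=0$, the order $1/N$ results from applying \cite{BT} to $\frac12\dist(Ax,Q)^2$ on $C$. For the SVIP this would require projections onto $SOL(C,f)$ and $SOL(Q,g)$, which are unavailable. The order $1/N$ is also known for a single monotone inclusion \cite{YR,LK,COZ}. However, the inclusion $0\in(f+N_C)(x)+A^{\ast}(g+N_Q)(Ax)$ is weaker than the SVIP. If $C=Q=\mathbb{R}^2$, $A=I$ and $f=-g$ is a rotation by a right angle, then every point solves it, while $\Gamma=\{0\}$.

\section{Preliminaries}\label{sec:prel}

Below, $D$ is a nonempty closed convex subset of a real Hilbert space $H$, and $N_D$ is its normal cone operator. The projection $P_D(x)$ is the unique point of $D$ satisfying
\begin{equation}\label{eq:proj}
\ip{x-P_D(x)}{y-P_D(x)}\le0\quad\text{for all }y\in D.
\end{equation}
If $h$ is continuous and monotone on $D$, then $h+N_D$ is maximal monotone \cite[Theorem 3]{Rock}. Its graph is then sequentially closed in the weak$\times$strong topology, and $h+N_D+\mu I-c$ has a unique zero for all $\mu>0$ and $c\in H$.

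We will twice use the following fact, which is proved by taking upper limits. For a bounded sequence $t_k\ge0$,
\begin{equation}\label{eq:seq}
t_k\le\tfrac12t_{k-1}+b_k\ \text{ and }\ \limsup_{k\to\infty}b_k\le0\quad\Longrightarrow\quad t_k\to0.
\end{equation}

\begin{lemma}\label{lem:res}
Let $h:H\to H$ be $1$-Lipschitz and put $\rho(x):=\|x-P_D(x-h(x))\|$. Then $\rho$ is $2$-Lipschitz, and $\rho(x)\le\|d\|$ whenever $d\in h(x)+N_D(x)$.
\end{lemma}

\begin{proof}
As $P_D$ and $I-P_D$ are nonexpansive, $(x,c)\mapsto x-P_D(x-c)$ is nonexpansive in each variable. This gives the first claim. The second follows from $x=P_D(x-h(x)+d)$.
\end{proof}

Our first algorithm needs the following property of a pair $(D,h)$.

\begin{condition}\label{cond}
The operator $h:H\to H$ is continuous, and one of the following holds.

(a) $h$ is monotone on $D$ and bounded on bounded subsets of $D$.

(b) There is an open convex set $\Omega$, with $D\cap\Omega\ne\emptyset$ and $D\subseteq\overline\Omega$, such that for all $x\in D$ and $y\in\Omega$,
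\begin{equation}\label{eq:pseudo}
\ip{h(x)}{y-x}\ge0\ \Longrightarrow\ \ip{h(y)}{y-x}\ge0.
\end{equation}
\end{condition}

Every ISM operator satisfies (a). Recall that $h$ is \textit{pseudomonotone} on a set if (\ref{eq:pseudo}) holds for all pairs of its points, and \textit{quasimonotone} if this is required only when the first inequality is strict. For continuous $h$, part (b) covers the following cases:
\begin{itemize}
\item $h$ is pseudomonotone on $H$ and $D$ is arbitrary;
\item $h$ is pseudomonotone on $D$ and $D$ has nonempty interior;
\item $h$ is quasimonotone on $H$ and has no zero in $D$ (replace $y$ by $y+th(x)$ and let $t\downarrow0$).
\end{itemize}

Under Condition \ref{cond} we have Minty's characterization
\begin{equation}\label{eq:minty}
SOL(D,h)=\{x\in D\mid\ip{h(y)}{x-y}\le0\text{ for all }y\in D\}.
\end{equation}
Indeed, ``$\subseteq$'' follows from monotonicity, or from (\ref{eq:pseudo}), continuity and the density of $D\cap\Omega$ in $D$. For ``$\supseteq$'', replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Consequently $\Gamma$ is closed and convex when $(C,f)$ and $(Q,g)$ satisfy Condition \ref{cond}. In Sections \ref{sec:pseudo} and \ref{sec:product} we write
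\[
p:=P_\Gamma(x^0),\qquad R:=\|x^0-p\|.
\]

\section{An algorithm for the split variational inequality problem with pseudomonotone operators}\label{sec:pseudo}

\subsection{A substitute for the projection onto a solution set}

We first construct points that satisfy (\ref{eq:proj}) relative to $SOL(D,h)$ exactly, and all of whose convex combinations are approximate solutions. In this subsection $(D,h)$ satisfies Condition \ref{cond} and $SOL(D,h)\neq\emptyset$. Put $\hat h(x):=h(x)/\|h(x)\|$, with $\hat h(x):=0$ when $h(x)=0$.

\begin{algorithm}\label{alg:cut}\mbox{}

\textbf{Initialization:} The input is $z\in H$ and $\gamma\in\{1/2,1/3,\ldots\}$. Set $\beta:=\gamma^3$ and $q:=z$.

\textbf{Step 1:} Compute $\xi_0:=P_D(q)$. If $\|q-\xi_0\|>\beta$, go to Step 3 with $B:=\{v\mid\ip{q-\xi_0}{v-\xi_0}\le0\}$.

\textbf{Step 2:} Compute $\xi_{i+1}:=P_D(\xi_i-\beta\hat h(\xi_i))$ for $0\le i<\gamma^{-2}$. If $\ip{\hat h(\xi_i)}{q-\xi_i}>\beta$ for one of these $i$, go to Step 3 with $B:=\{v\mid\ip{h(\xi_i)}{v-\xi_i}\le0\}$. Otherwise stop and return $\Pi^{\gamma}_{D,h}(z):=q$.

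\textbf{Step 3:} Replace $q$ by the projection of $z$ onto $B\cap\{v\mid\ip{z-q}{v-q}\le0\}$, and go to Step 1.
\end{algorithm}

The projection in Step 3, onto an intersection of two half-spaces, has a closed form.

\begin{lemma}\label{lem:cut}
Algorithm \ref{alg:cut} stops after executing Step 3 at most $\gamma^{-6}\dist(z,SOL(D,h))^2$ times. Its output $q$ has the following properties.

(i) $\ip{z-q}{v-q}\le0$ for all $v\in SOL(D,h)$.

(ii) For each $y\in D$ there is $\xi\in D$ with
\begin{equation}\label{eq:cert}
\|\xi-q\|\le\gamma\quad\text{and}\quad\ip{\hat h(\xi)}{\xi-y}\le\gamma(3+\|y-q\|^2).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:proj}) and (\ref{eq:minty}), each half-space $B$ contains $SOL(D,h)$. By induction, so does each set onto which we project in Step 3. Hence every $q$ satisfies (i) and $\|q-z\|\le\dist(z,SOL(D,h))$. Since $\dist(q,B)>\beta$, the successor $q^+$ of $q$ satisfies
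\[
\|q^+-z\|^2\ge\|q-z\|^2+\|q^+-q\|^2>\|q-z\|^2+\beta^2.
\]
This bounds the number of executions of Step 3.

For (ii), consider the last pass through Step 2. There $\|\xi_i-q\|\le(i+1)\beta\le\gamma$ and $\ip{\hat h(\xi_i)}{\xi_0-\xi_i}\le2\beta$ for all $i<\gamma^{-2}$. For $\tilde y:=\xi_0+\gamma^2(y-\xi_0)\in D$ we have
\[
\|\xi_{i+1}-\tilde y\|^2\le\|\xi_i-\tilde y\|^2-2\beta\ip{\hat h(\xi_i)}{\xi_i-\tilde y}+\beta^2 .
\]
Averaging over $i<\gamma^{-2}$, we find an index $i$ with
\[
\ip{\hat h(\xi_i)}{\xi_i-\tilde y}\le\frac{\gamma^6\|y-\xi_0\|^2}{2\beta}+\frac\beta2=\frac\beta2\bigl(\|y-\xi_0\|^2+1\bigr).
\]
Now $\gamma^2(\xi_i-y)=(\xi_i-\tilde y)+(1-\gamma^2)(\xi_0-\xi_i)$ and $\|y-\xi_0\|\le\|y-q\|$. Therefore $\gamma^2\ip{\hat h(\xi_i)}{\xi_i-y}\le\frac\beta2(\|y-q\|^2+5)$, and we may take $\xi=\xi_i$.
\end{proof}

The next lemma is what allows us to average without monotonicity.

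\begin{lemma}\label{lem:avg}
Let $X\subset H$ be bounded, and let $X_\gamma$ be the convex hull of those $q\in X$ that have property (ii) of Lemma \ref{lem:cut}.

(i) If $\gamma_k\to0$, $q^k\in X_{\gamma_k}$ and $q^k\rightharpoonup\bar q$, then $\bar q\in SOL(D,h)$.

(ii) If $h$ is $1$-Lipschitz, there is a constant $c$, independent of $\gamma$, such that $\rho(q)\le c\sqrt\gamma$ for all $q\in X_\gamma$.
\end{lemma}

\begin{proof}
Let $q\in X$ have property (ii) of Lemma \ref{lem:cut}. Given $y\in D$, take $\xi$ from (\ref{eq:cert}) and put $\delta:=\gamma(3+\|y-q\|^2)$. In case (a), monotonicity gives
\begin{equation}\label{eq:gapa}
\ip{h(y)}{q-y}\le\gamma\|h(y)\|+\ip{h(\xi)}{\xi-y}\le\gamma\|h(y)\|+\delta\|h(\xi)\|.
\end{equation}
In case (b), the point $y':=y+\delta\hat h(\xi)$ satisfies $\ip{h(\xi)}{y'-\xi}\ge0$. Provided that $y'\in\Omega$, we get $\ip{h(y')}{\xi-y'}\le0$ from (\ref{eq:pseudo}), and so
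\begin{equation}\label{eq:gapb}
\ip{h(y)}{q-y}\le\|h(y)-h(y')\|\,\|q-y\|+(\gamma+\delta)\|h(y')\|.
\end{equation}
The left-hand sides are affine in $q$, so upper bounds that are uniform in $q$ extend to $X_\gamma$. Likewise, $\dist(q,D)\le\gamma$ on $X_\gamma$.

(i) Fix $y\in D$ in case (a), or $y\in D\cap\Omega$ in case (b). As $\gamma\to0$, we have $\delta\to0$ uniformly in $q\in X$. The right-hand side of (\ref{eq:gapa}) tends to zero uniformly because $h$ is bounded on bounded subsets of $D$. In case (b), $y'\in\Omega$ for small $\gamma$, and the right-hand side of (\ref{eq:gapb}) tends to zero uniformly by the continuity of $h$ at the single point $y$. Thus $\bar q\in D$ and $\ip{h(y)}{\bar q-y}\le0$. By density and continuity this holds for all $y\in D$, and (\ref{eq:minty}) applies.

(ii) Since $\rho$ is bounded on bounded sets, we may assume that $\gamma$ is small. We claim that for each bounded $Y\subseteq D$ there is $c_1$ with
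\begin{equation}\label{eq:gap}
\ip{h(y)}{q-y}\le c_1\gamma\quad\text{for all }y\in Y,\ q\in X_\gamma.
\end{equation}
In case (a) this follows from (\ref{eq:gapa}). In case (b), choose a closed ball in $\Omega$ with center $b\in D$ and radius $\omega>0$. Choose $c_0$ so that $\delta\le c_0\gamma$ for all $q\in X$ and all $y$ in the convex hull of $Y\cup\{b\}$, and put $\theta:=c_0\gamma/\omega\le1$. For $y\in Y$, the closed ball of radius $c_0\gamma$ about $y_\theta:=(1-\theta)y+\theta b\in D$ lies in $\Omega$. Hence (\ref{eq:gapb}) applies to $y_\theta$, and its right-hand side is $O(\gamma)$. As $\|y_\theta-y\|=O(\gamma)$ and $h$ is Lipschitz, (\ref{eq:gap}) follows.

For $q\in X_\gamma$ let $\tilde q:=P_D(q)$, $d:=\tilde q-P_D(\tilde q-h(\tilde q))$ and $y:=\tilde q-d/2$. These points $y$ lie in a bounded subset of $D$ that does not depend on $\gamma$. By (\ref{eq:proj}), $\ip{h(\tilde q)}{d}\ge\|d\|^2$, whence $\ip{h(y)}{\tilde q-y}\ge\|d\|^2/4$. Together with (\ref{eq:gap}) and $\|q-\tilde q\|\le\gamma$, this gives $\|d\|^2=O(\gamma)$. Finally, $\rho(q)\le\|d\|+2\gamma$ by Lemma \ref{lem:res}.
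\end{proof}

\subsection{The algorithm and its convergence}

\begin{algorithm}\label{alg:main}\mbox{}

\textbf{Initialization:} Take any $x^0\in H_1$, any $\ell_0>0$, and numbers $\gamma_k\in\{1/2,1/3,\ldots\}$ with $\gamma_k\to0$. Set $\ell:=\ell_0$.

\textbf{Iterative step} ($k\ge1$)\textbf{:} Set $n:=2^k$, $x_0:=x^{k-1}$ and $s_0:=0\in H_2$. For $t=0,\ldots,n-1$ do the following. Compute
\begin{equation}\label{eq:ystep}
y_{t+1}:=\Pi^{\gamma_k}_{Q,g}(Ax_t+s_t),\qquad s_{t+1}:=s_t+Ax_t-y_{t+1},
\end{equation}
and test whether
\begin{equation}\label{eq:test}
\|A^{\ast}s\|\le\tfrac{\ell}{2}\|s\|\quad\text{for }s=s_{t+1}\text{ and for }s=s_{t+1}-s_t.
\end{equation}
If the test fails, double $\ell$ and begin the $k$th iterative step again. Otherwise compute
\begin{equation}\label{eq:xstep}
x_{t+1}:=\Pi^{\gamma_k}_{C,f}\Bigl(\frac{x^0}{n+1}+\frac{n}{n+1}\bigl(x_t-\ell^{-2}A^{\ast}(2s_{t+1}-s_t)\bigr)\Bigr).
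\end{equation}
At the end of the loop set $x^k:=\frac1n\sum_{t=1}^nx_t$ and $y^k:=\frac1n\sum_{t=1}^ny_t$.
\end{algorithm}

\begin{theorem}\label{th:main}
Let $(C,f)$ and $(Q,g)$ satisfy Condition \ref{cond}, let $\Gamma\ne\emptyset$, and put $\bar\ell:=\max\{\ell_0,4\|A\|\}$. Then Algorithm \ref{alg:main} has the following properties.

(i) Its first $k$ steps use at most $\bigl(4+2\log_2(\bar\ell/\ell_0)\bigr)2^k$ $A$-calls.

(ii) $x^k\to p$ and $y^k\to Ap$ strongly. Moreover, $\|Ax^k-y^k\|\le8\bar\ell R\,2^{-k}$ and $\|Ax^k-y^k\|=o(2^{-k})$.

(iii) If $f$ and $g$ are Lipschitz, there is $c$, independent of $k$ and of the choice of $\{\gamma_k\}$, such that
\[
r_1(x^k)\le c\sqrt{\gamma_k},\qquad r_2(x^k)\le16\bar\ell R\,2^{-k}+c\sqrt{\gamma_k}.
\]
For $\gamma_k=8^{-k}$, both residuals are $o(2^{-k})$.
\end{theorem}

\begin{proof}
(i) The test can fail only when $\ell<2\|A\|$. Hence $\ell\le\bar\ell$ throughout, and there are at most $\log_2(\bar\ell/\ell_0)$ restarts. Each value of $t$ requires only the two new products $Ax_t$ and $A^{\ast}s_{t+1}$.

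(ii) Consider the successful run of step $k$, and put $e_t:=x_t-p$. Lemma \ref{lem:cut}(i), applied to (\ref{eq:ystep}) with $v=Ap$ and to (\ref{eq:xstep}) with $v=p$, gives
\begin{gather*}
\ip{s_{t+1}}{s_{t+1}-s_t-Ae_t}\le0,\\
\ell^2\ip{e_{t+1}-e_t}{e_{t+1}}+\ip{2s_{t+1}-s_t}{Ae_{t+1}}\le\frac{\ell^2}{n}\ip{x^0-x_{t+1}}{e_{t+1}}.
\end{gather*}
Introduce the quadratic form
\begin{align*}
\Phi(e,s)&:=\ell^2\|e\|^2+2\ip{Ae}{s}+\|s\|^2\\
&=\|\ell e+\ell^{-1}A^{\ast}s\|^2+\|s\|^2-\ell^{-2}\|A^{\ast}s\|^2,
\end{align*}
and write $\Phi_t:=\Phi(e_t,s_t)$. Twice the sum of the two inequalities reads
\[
\Phi_{t+1}-\Phi_t+\Phi(e_{t+1}-e_t,s_{t+1}-s_t)\le\frac{2\ell^2}{n}\,\psi(x_{t+1}),
\]
where $\psi(x):=\ip{x^0-x}{x-p}$ is concave and bounded above by $R^2/4$. By (\ref{eq:test}), the third term on the left is nonnegative. Hence
\begin{equation}\label{eq:energy}
\Phi_t\le\ell^2\Bigl(\|x^{k-1}-p\|^2+\frac2n\sum_{i=1}^t\psi(x_i)\Bigr),\qquad 0\le t\le n.
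\end{equation}
Also by (\ref{eq:test}), $\Phi_t\ge\|\ell e_t+\ell^{-1}A^{\ast}s_t\|^2+\frac34\|s_t\|^2$, so that
\begin{equation}\label{eq:coerc}
\|s_t\|\le2\sqrt{\Phi_t},\qquad\ell\|e_t\|\le\sqrt{\Phi_t}+\tfrac12\|s_t\|\le2\sqrt{\Phi_t}.
\end{equation}
Taking $t=n$ in (\ref{eq:energy}) and using concavity, we obtain $0\le\Phi_n\le\ell^2\sigma_k^2$, where $\sigma_k\ge0$ is defined by $\sigma_k^2:=\|x^{k-1}-p\|^2+2\psi(x^k)$. The nonnegativity of this expression means that
\begin{equation}\label{eq:rec}
\|x^k-p\|^2\le\tfrac12\|x^{k-1}-p\|^2+\ip{x^0-p}{x^k-p}.
\end{equation}
By induction, $\|x^k-p\|\le2R$ for all $k$. Therefore $\sigma_k\le3R$ and $\Phi_t\le9\ell^2R^2$ for all $t$. By (\ref{eq:coerc}) and (\ref{eq:ystep}), all the points $x_t$ and $y_t$ lie in bounded sets that depend neither on $k$ nor on $\{\gamma_k\}$. Thus Lemma \ref{lem:avg} applies to $\{x^k\}$ and to $\{y^k\}$.

Summing the second relation in (\ref{eq:ystep}) gives $n(Ax^k-y^k)=s_n+A(e_n-e_0)$. Hence
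\begin{equation}\label{eq:couple}
2^k\|Ax^k-y^k\|\le2\bar\ell\sigma_k+\tfrac{\bar\ell}{4}\bigl(2\sigma_k+\|x^{k-1}-p\|\bigr)\le8\bar\ell R.
\end{equation}
If a subsequence of $\{x^k\}$ converges weakly to $x$, then the corresponding $y^k$ converge weakly to $Ax$, and Lemma \ref{lem:avg}(i) shows that $x\in\Gamma$. By (\ref{eq:proj}) we get $\limsup_k\ip{x^0-p}{x^k-p}\le0$. Now (\ref{eq:rec}) and (\ref{eq:seq}) yield $x^k\to p$. It follows that $\sigma_k\to0$, and (\ref{eq:couple}) gives the remaining claims of (ii).

(iii) Multiplying $f$ or $g$ by a positive constant does not change the algorithm, so we may take $\kappa_1=\kappa_2=1$. Lemmas \ref{lem:avg}(ii) and \ref{lem:res} give $r_1(x^k)\le c\sqrt{\gamma_k}$ and $r_2(x^k)\le2\|Ax^k-y^k\|+c\sqrt{\gamma_k}$. It remains to use (ii).
\end{proof}

Several ingredients of this section come from earlier work. With exact projections, (\ref{eq:ystep}) and (\ref{eq:xstep}) would be the primal-dual iteration of Chambolle and Pock \cite{CP} for a regularized problem, and $\Phi$ is the quadratic form used in its analysis. Step 3 of Algorithm \ref{alg:cut} is Haugazeau's device; see \cite{BC}. Finding separating hyperplanes by an auxiliary finite procedure is the principle of Konnov's combined relaxation methods \cite{Konnov}. Perturbing the test point along an operator value, as in (\ref{eq:gapb}), appears in Vuong \cite{Vuong}. What we add is the combination of properties (i) and (ii) in Lemma \ref{lem:cut}, which makes averaging legitimate for pseudomonotone problems at no cost in $A$-calls.

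Each use of Algorithm \ref{alg:cut} in step $k$ costs $O(\gamma_k^{-8})$ $f$-calls or $g$-calls. We do not claim that this is optimal, and we have not determined the best possible number in the pseudomonotone case. For monotone operators we now do so.

\section{The monotone split variational inequality problem in a product space}\label{sec:product}

In this section we assume the following.

\begin{condition}\label{cond:mono}
The operator $f$ is monotone on $C$, the operator $g$ is monotone on $Q$, both are $1$-Lipschitz on their whole spaces, and $\|A\|\le1$.
\end{condition}

The constants are only a normalization. Given $\kappa_1$, $\kappa_2$ and a positive $\ell\ge\|A\|$, replace $f$, $A$, $Q$ and $g$ by $f/\kappa_1$, $A/\ell$, $Q/\ell$ and $y\mapsto g(\ell y)/(\ell\kappa_2)$. This preserves $\Gamma$ and $r_1$, and divides $r_2$ by $\ell$.

\subsection{Adding one operator at a time}

\begin{definition}
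Let $S=h+N_D$, where $h$ is continuous and monotone on $D$. A \texttt{solver} for $S$ receives an operator $G=S+\mu I-c$ with $\mu>0$ and $c\in H$, a starting point $z_0\in H$ and an accuracy $\eta>0$. It returns a pair $(z,v)$ with
\[
v\in G(z)\quad\text{and}\quad\|v\|\le\eta\|z_0-z_{\ast}\|,
\]
where $z_{\ast}$ is the zero of $G$.
\end{definition}

For $S=N_D$, and in particular for $S=0$, we may return $(P_D(c/\mu),0)$. Solvers for several operators give a solver for their Cartesian product: run each of them once, with the same $\eta$. The next algorithm turns a solver for $S$ into one for $S+F$, where $F:H\to H$ is monotone on $D$ and $L$-Lipschitz, $L>0$.

\begin{algorithm}\label{alg:add}\mbox{}

\textbf{Initialization:} The input is $G=S+F+\mu I-c$, $z_0$ and $\eta$. Set $K:=\lceil4L/\eta\rceil$, $\tau:=2/(K\eta)$ and $v_0:=0$.

\textbf{Iterative step} ($i=0,\ldots,K-1$)\textbf{:} Put
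\[
\hat z_i:=\frac{z_0+iz_i}{i+1},\qquad\tilde z_i:=\hat z_i-\frac{i\tau}{i+1}v_i.
\]
Apply the solver for $S$ to $G_i:=S+\mu I-c+F(\tilde z_i)+(I-\hat z_i)/\tau$, with starting point $\tilde z_i$ and accuracy $1/(3\tau)=K\eta/6$. Call its output $(z_{i+1},w_i)$, and set
\[
v_{i+1}:=w_i-(z_{i+1}-\hat z_i)/\tau+F(z_{i+1})-F(\tilde z_i).
\]

\textbf{Output:} The pair $(z_K,v_K)$.
\end{algorithm}

\begin{lemma}\label{lem:add}
Algorithm \ref{alg:add} is a solver for $S+F$.
\end{lemma}

\begin{proof}
By construction, $v_i\in G(z_i)$ for $i\ge1$. Let $z^+$ be the zero of $G_i$. Strong monotonicity gives $\|z_{i+1}-z^+\|\le\tau\|w_i\|$, and so
\[
3\tau\|w_i\|\le\|\tilde z_i-z^+\|\le\|\tilde z_i-z_{i+1}\|+\tau\|w_i\|.
\]
Put $d:=\hat z_i-z_{i+1}$. Since $\tau L\le1/2$, we obtain
\[
\|\tau v_{i+1}-d\|\le\tau\|w_i\|+\tau L\|\tilde z_i-z_{i+1}\|\le\|\tilde z_i-z_{i+1}\|=\Bigl\|d-\frac{i\tau}{i+1}v_i\Bigr\|.
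\]
Square this, multiply by $(i+1)^2/(2\tau)$, and use $(i+1)d=i(z_i-z_0)-(i+1)(z_{i+1}-z_0)$. The result is
\begin{align*}
\frac\tau2\bigl((i+1)^2\|v_{i+1}\|^2-i^2\|v_i\|^2\bigr)
&\le\ip{(i+1)d}{(i+1)v_{i+1}-iv_i}\\
&=i\ip{v_i}{z_i-z_0}-(i+1)\ip{v_{i+1}}{z_{i+1}-z_0}\\
&\quad-i(i+1)\ip{v_{i+1}-v_i}{z_{i+1}-z_i}.
\end{align*}
The last term vanishes for $i=0$ and may be dropped for $i\ge1$, because $G$ is monotone. Summing over $i$ and using monotonicity once more, we get
\[
\frac{\tau K}{2}\|v_K\|^2\le\ip{v_K}{z_0-z_K}\le\ip{v_K}{z_0-z_{\ast}}.
\]
As $\tau K/2=1/\eta$, the claim follows.
\end{proof}

\subsection{A weighted product space formulation}

Boldface symbols refer to $\bs H:=H_1\times H_1\times H_2\times H_1\times H_2$, whose points we write as $\bs z=(\xi,\zeta,y,u,w)$. Put $\bs z^0:=(x^0,x^0,Ax^0,0,0)$, $\bs p:=(p,p,Ap,0,0)$ and
\[
\bs E\bs z:=(\xi-\zeta,\ \zeta,\ y-A\zeta,\ u,\ w),\qquad|\bs z|:=\|\bs E\bs z\|.
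\]
The inequality $(s+t)^2\le\frac32s^2+3t^2$ shows that $\frac12\|\bs z\|\le|\bs z|\le2\|\bs z\|$.

For real $m,n\ge2$ let $a:=mn/(m+n)$, so that $1\le a\le\min\{m,n\}$. Define
\begin{equation}\label{eq:G}
\bs G_{m,n}(\bs z):=\bs E^{\ast}\bs E(\bs z-\bs z^0)+
\begin{pmatrix}
am\,f(\xi)+N_C(\xi)-au\\
au+nA^{\ast}w\\
n^2g(y)+N_Q(y)-nw\\
a(\xi-\zeta)\\
n(y-A\zeta)
\end{pmatrix}.
\end{equation}
The second summand is monotone, since its coupling terms are skew-symmetric, and $\bs p$ is one of its zeros. The weights are chosen so that a merely bounded value of $\bs G_{m,n}$ forces both residuals to be small.

\begin{lemma}\label{lem:weights}
Let $\bs v\in\bs G_{m,n}(\bs z)$ and $\delta:=\|\bs v\|+|\bs z-\bs p|$. Then there are $d_1\in f(\xi)+N_C(\xi)$ and $d_2\in g(y)+N_Q(y)$ such that
\begin{equation}\label{eq:weights}
\|\xi-\zeta\|\le\frac\delta a,\quad\|y-A\zeta\|\le\frac\delta n,\quad\|d_1\|\le\frac{2\delta}m,\quad\|d_2\|\le\frac{2\delta}n.
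\end{equation}
The point $x:=(m\xi+n\zeta)/(m+n)$ satisfies $\|x-\zeta\|\le\delta/n$, $r_1(x)\le4\delta/m$ and $r_2(x)\le6\delta/n$.
\end{lemma}

\begin{proof}
For suitable $d_1$ and $d_2$, four of the components of $\bs v$ are
\begin{align*}
v_1&=\xi-\zeta+am\,d_1-au,&v_4&=u+a(\xi-\zeta),\\
v_3&=y-A\zeta+n^2d_2-nw,&v_5&=w+n(y-A\zeta).
\end{align*}
Both $\|u\|$ and $\|w\|$ are at most $|\bs z-\bs p|$. The formulas for $v_4$ and $v_5$ therefore give the first two bounds in (\ref{eq:weights}), and those for $v_1$ and $v_3$ then give the other two. By the definition of $a$, we have $\|x-\xi\|\le\delta/m$ and $\|x-\zeta\|\le\delta/n$, so $\|Ax-y\|\le2\delta/n$. Now apply Lemma \ref{lem:res}.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\bs z_{\ast}$ be the zero of $\bs G_{m,n}$. From any $\bs z'\in\bs H$ one can compute $\bs z$ and $\bs v\in\bs G_{m,n}(\bs z)$ with $\|\bs v\|\le\frac18\|\bs z'-\bs z_{\ast}\|$, using $O(n)$ $A$-calls, $O(am)$ $f$-calls and $O(n^2)$ $g$-calls. The implied constants are absolute.
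\end{lemma}

\begin{proof}
We use Algorithm \ref{alg:add} four times.
\begin{enumerate}
\item Add $am\,f$ to $N_C$, with $L=am$.
\item Add $n^2g$ to $N_Q$, with $L=n^2$.
\item Form the product of the operator from item 2 with the zero operators in $\zeta$ and $w$. Add $(\zeta,y,w)\mapsto n(A^{\ast}w,-w,y-A\zeta)$, with $L=2n$.
\item Form the product of the operators from items 1 and 3 with the zero operator in $u$. Add the monotone operator
\[
\bs z\mapsto\bs E^{\ast}\bs E(\bs z-\bs z^0)-\tfrac14\bs z+a(-u,u,0,\xi-\zeta,0),
\]
with $L=6a\ge4+\sqrt2a$.
\end{enumerate}
By Lemma \ref{lem:add}, this is a solver for $\bs G_{m,n}-\frac14\bs I$. Run it once with $\mu=1/4$, $c=0$ and $\eta=1/8$.

Suppose that Algorithm \ref{alg:add} is run $N$ times with accuracy $N/\theta$. Then it performs in total $N'=N\lceil4\theta L/N\rceil\le N+4\theta L$ iterations, and it runs its inner solver $N'$ times with accuracy $N'/(6\theta)$. Let $N_j$ be the total number of iterations in item $j$. Starting from $N=1$ and $\theta=8$, we find
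\begin{align*}
N_4&\le1+192a,&N_1&\le N_4+192am,\\
N_3&\le N_4+384n,&N_2&\le N_3+1152n^2.
\end{align*}
There are at most $4(N_3+N_4)$ $A$-calls, $3N_1$ $f$-calls and $3N_2$ $g$-calls. Since $1\le a\le n$, the lemma follows.
\end{proof}

\begin{algorithm}\label{alg:opt}\mbox{}

\textbf{Initialization:} Take any $x^0\in H_1$, and numbers $m_k,n_k\ge2$ with $m_{k+1}\ge2m_k$ and $n_{k+1}\ge2n_k$.

\textbf{Iterative step} ($k\ge1$)\textbf{:} Apply Lemma \ref{lem:cost} to $\bs G_{m_k,n_k}$ with $\bs z'=\bs z^{k-1}$, obtaining $\bs z^k=(\xi^k,\zeta^k,y^k,u^k,w^k)$ and $\bs v^k$. Set
\[
x^k:=\frac{m_k\xi^k+n_k\zeta^k}{m_k+n_k}.
\]
\end{algorithm}

\begin{theorem}\label{th:opt}
Let Condition \ref{cond:mono} hold and let $\Gamma\neq\emptyset$. Then the sequence $\{x^k\}$ of Algorithm \ref{alg:opt} converges strongly to $p$, and
\[
r_1(x^k)\le\frac{16R}{m_k},\qquad r_2(x^k)\le\frac{24R}{n_k}.
\]
Moreover, $m_kr_1(x^k)\to0$ and $n_kr_2(x^k)\to0$. Up to absolute constants, the first $k$ steps use at most
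\[
n_k\ \ A\text{-calls},\qquad\frac{m_k^2n_k}{m_k+n_k}\ \ f\text{-calls},\qquad n_k^2\ \ g\text{-calls}.
\]
\end{theorem}

\begin{proof}
Each of the three displayed quantities at least doubles from one step to the next, so the counts follow from Lemma \ref{lem:cost}.

Let $\bs z_{\ast}^k$ be the zero of $\bs G_{m_k,n_k}$, let $\zeta_{\ast}^k$ be its second component, and put $\theta_k:=|\bs z_{\ast}^k-\bs p|$. The second summand in (\ref{eq:G}) is monotone and has the zero $\bs p$. Hence $\ip{\bs E(\bs z_{\ast}^k-\bs z^0)}{\bs E(\bs z_{\ast}^k-\bs p)}\le0$, that is,
\begin{equation}\label{eq:theta}
\theta_k^2\le\ip{x^0-p}{\zeta_{\ast}^k-p}.
\end{equation}
In particular $\theta_k\le R$. We may thus apply (\ref{eq:weights}) to $\bs z_{\ast}^k$ with $\delta\le R$, and all four bounds there tend to zero. The graphs of $f+N_C$ and $g+N_Q$ are sequentially weak$\times$strong closed, so every weak cluster point of $\{\zeta_{\ast}^k\}$ lies in $\Gamma$. By (\ref{eq:proj}) and (\ref{eq:theta}), $\theta_k\to0$.

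Next put $t_k:=|\bs z^k-\bs p|$, so that $t_0=R$. We have
\[
\|\bs v^k\|\le\tfrac14(t_{k-1}+\theta_k),\qquad
|\bs z^k-\bs z_{\ast}^k|^2\le\ip{\bs v^k}{\bs z^k-\bs z_{\ast}^k}\le2\|\bs v^k\|\,|\bs z^k-\bs z_{\ast}^k|.
\]
Therefore $t_k\le\frac12t_{k-1}+\frac32\theta_k$. By induction $t_k\le3R$, and hence $\|\bs v^k\|\le R$. By (\ref{eq:seq}), $t_k\to0$, and hence $\bs v^k\to0$. So $\delta_k:=\|\bs v^k\|+t_k$ is at most $4R$ and tends to zero. Since $\|\zeta^k-p\|\le t_k$, all the remaining assertions follow from Lemma \ref{lem:weights}.
\end{proof}

A single step with $m_1=16R/\varepsilon_1$ and $n_1=24R/\varepsilon_2$ proves (\ref{eq:counts}); here $R$ may be any upper bound on $\dist(x^0,\Gamma)$. The choice $m_k=n_k=2^k$ needs no such bound. We have not tried to optimize the constants.

Algorithm \ref{alg:add} is an inexact form of the composite fast extragradient method of Cai, Oikonomou and Zheng \cite{COZ}, which builds on \cite{YR,LK}, and Lemma \ref{lem:add} uses the potential function of \cite{LK,COZ}. For anchored proximal schemes see also \cite{JY}. Nesting solvers in order to separate the costs of several operators is known as sliding; see Lan and Ouyang \cite{LO} and, closest to our recursion, Kovalev and Borodich \cite{KB}. These works solve one inclusion or one variational inequality. The weighted operator (\ref{eq:G}) is what converts such a solver into separate and optimal guarantees for the two parts of the SVIP.

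\section{Lower bounds}\label{sec:lower}

Here $H_1=H_2=\ell^2$, $x^0=0$, $\kappa_1=\kappa_2=1$ and $R>0$ is given. A \textit{method} is a deterministic procedure whose total number of calls is bounded in advance, by a number as large as we please. Its queries and its output may depend in any way on earlier answers. We use the resisting oracle technique of Nemirovsky \cite{Nem}, to whom the order in part (i) of Theorem \ref{th:lower} is due.

For orthonormal vectors $e_1,\ldots,e_M$ put
\[
Wx:=\sum_{j<M}\ip{x}{e_j}e_{j+1},\qquad Vx:=Wx+\ip{x}{e_M}e_1,\qquad e:=\sum_{j\le M}e_j.
\]
Both $W$ and $V$ are nonexpansive. In particular, $(I-V)/2$ is ISM with constant $1$.

\begin{lemma}\label{lem:hide}
Let $e_1,\ldots,e_d$ be given, and let $M=d+N+1$. Suppose that a method learns about the other $e_j$ only through at most $N$ queries, which either all return $(Wx,W^{\ast}x)$ or all return $Vx$. Then $e_{d+1},\ldots,e_M$ can be chosen so that its output is orthogonal to $e_M$.
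\end{lemma}

\begin{proof}
At the $t$th query $x_t$, choose $e_{d+t}$ orthogonal to the earlier $e_j$ and to $x_1,\ldots,x_t$. At the end, choose the remaining vectors orthogonal to all queries and to the output. Then $x_t\perp e_j$ for all $j\ge d+t$. So $Wx_t=Vx_t$ and $W^{\ast}x_t$ are determined by $e_1,\ldots,e_{d+t}$, and each query can be answered when it is made.
\end{proof}

Let $\mathcal P$ be the class of SVIPs in which $\|A\|\le1$, $\dist(0,\Gamma)\le R$, $f$ and $g$ are ISM with constant $1$, and (\ref{eq:extra}) holds for all $\lambda\in(0,1]$. These problems satisfy the hypotheses of \cite[Theorem 6.3]{CGR} and of Theorems \ref{th:main} and \ref{th:opt}.

\begin{theorem}\label{th:lower}
Let $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2\le R/6$. Suppose that, on every problem in $\mathcal P$, a method returns a point $x$ with $r_1(x)\le\varepsilon_1$ and $r_2(x)\le\varepsilon_2$. Then its worst-case number of

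(i) $A$-calls is at least $R/(6\varepsilon_2)$;

(ii) $g$-calls is at least $R^2/(6\varepsilon_2^2)$;

(iii) $f$-calls is at least $R^2/\bigl(18\varepsilon_1(\varepsilon_1+\varepsilon_2)\bigr)$.
\end{theorem}

\begin{proof}
In each part let $N$ be the worst-case number in question, and put $M:=d+N+1$, $s:=R/\sqrt M$ and $C:=H_1$. Only the calls being counted will depend on $e_{d+1},\ldots,e_M$. By Lemma \ref{lem:hide} we may therefore assume that the output $x$ is orthogonal to $e_M$.

(i) Take $d=1$, $f=g=0$, $A=(I-W)/2$ and $Q=\{se_1/2\}$. Then $se\in\Gamma$. Since $A^{\ast}e=e_M/2$, we have $\ip{Ax-se_1/2}{e}=-s/2$, and thus $\varepsilon_2\ge r_2(x)\ge R/(2M)$. Hence $N\ge R/(2\varepsilon_2)-2\ge R/(6\varepsilon_2)$.

(ii) Take $d=1$, $f=0$, $Q=H_2$ and $g(y)=\frac12(I-V)(y+se_1)$, and let $A$ be the orthogonal projection onto $e_1^{\perp}$. Then $s(e-e_1)\in\Gamma$. As $Ax$ is orthogonal to $e_1$ and $e_M$, we get $\varepsilon_2\ge\ip{g(Ax)}{e_1}=s/2$. Hence $N\ge R^2/(4\varepsilon_2^2)-2\ge R^2/(6\varepsilon_2^2)$.

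(iii) Take $d=\lceil\varepsilon_2/\varepsilon_1\rceil$, $A=I$, $g=0$, $f=(I-V)/2$ and
\[
Q=\{y\mid\ip{y}{e_j}=s\text{ for }j\le d\}.
\]
Then $se\in\Gamma$, and (\ref{eq:extra}) holds because its left-hand side is at least $(1-\lambda)\|f(x)\|^2$. Since the output satisfies $\dist(x,Q)\le\varepsilon_2$, there is $j\le d$ with
\[
s-\frac{\varepsilon_2}{\sqrt d}\le\ip{x}{e_j}=2\sum_{i\le j}\ip{f(x)}{e_i}\le2\sqrt d\,\varepsilon_1,
\]
where the equality uses $x\perp e_M$. Thus $R^2/M=s^2\le9d\varepsilon_1^2\le9\varepsilon_1(\varepsilon_1+\varepsilon_2)$, and
\[
N=M-d-1\ge\frac{R^2/9-2(\varepsilon_1+\varepsilon_2)^2}{\varepsilon_1(\varepsilon_1+\varepsilon_2)}\ge\frac{R^2}{18\varepsilon_1(\varepsilon_1+\varepsilon_2)}.
\]
This completes the proof.
\end{proof}

Estimates of Fej\'er type typically use monotonicity only through the inequality in (\ref{eq:minty}) at a solution. Our last theorem shows that this inequality alone cannot yield the rate of Theorem \ref{th:main}, however large the budget of $g$-calls. Its proof uses a chain construction in the spirit of \cite{CDHS}.

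\begin{theorem}\label{th:minty}
For every method that makes at most $N$ $A$-calls there is an SVIP with $f=0$, $C=H_1$, $Q=H_2$, $\|A\|\le1$ and $g$ $1$-Lipschitz, having the following two properties. Some $x^{\ast}\in\Gamma$ with $\|x^{\ast}\|=R$ satisfies
\begin{equation}\label{eq:star}
\ip{g(y)}{y-Ax^{\ast}}\ge\|g(y)\|^2\quad\text{for all }y\in H_2,
\end{equation}
and the output $x$ satisfies $r_2(x)\ge R/\sqrt{8(N+2)}$.
\end{theorem}

\begin{proof}
Put $M:=N+2$ and $s:=R/\sqrt{2M}$. For orthonormal vectors $e_1,u_1,\ldots,e_M,u_M$, let $A$ be the orthogonal projection onto the span of the vectors $e_j+u_j$, and let
\[
g(y):=-\sum_{j=1}^M\varphi_j(y)e_j,\qquad\varphi_j(y):=\min\bigl\{\ip{y}{u_{j-1}}_+,\ (s-\ip{y}{e_j})_+\bigr\}.
\]
Here $t_+=\max\{t,0\}$, and $\ip{y}{u_0}$ stands for the constant $s$. Each $\varphi_j$ is $1$-Lipschitz, and different $\varphi_j$ depend on disjoint sets of coordinates, so $g$ is $1$-Lipschitz. The point $x^{\ast}:=s\sum_j(e_j+u_j)$ has norm $R$ and satisfies $Ax^{\ast}=x^{\ast}$ and $g(x^{\ast})=0$. Also,
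\[
\ip{g(y)}{y-x^{\ast}}=\sum_j\varphi_j(y)\bigl(s-\ip{y}{e_j}\bigr)\ge\sum_j\varphi_j(y)^2,
\]
which is (\ref{eq:star}).

Fix $e_1$ at the start, fix $u_i$ and $e_{i+1}$ at the $i$th $A$-call, and fix the remaining vectors at the end. Each new vector is taken orthogonal to the earlier ones and to all queries made so far, including the current one. Those fixed at the end are also taken orthogonal to the output. If a $g$-call is made at $y$ after $i$ $A$-calls, then $\varphi_j(y)=0$ for $j\ge i+2$. The argument of the $i$th $A$-call is orthogonal to $e_j+u_j$ for $j>i$. So every answer involves only vectors that are already fixed.

For the output $x$ put $t_j:=\ip{Ax}{e_j}=\ip{Ax}{u_j}$ for $j\ge1$, and $t_0:=s$. Then $t_M=0$. For the first $j$ with $t_j\le s/2$ we get $r_2(x)=\|g(Ax)\|\ge\varphi_j(Ax)\ge s/2$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{The multiple set split variational inequality problem}

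Given finitely many pairs $(C_i,f_i)$ in $H_1$ and $(Q_j,g_j)$ in $H_2$, this problem asks for $x\in\bigcap_iSOL(C_i,f_i)$ with $Ax\in\bigcap_jSOL(Q_j,g_j)$. Assume that it has a solution and that each pair satisfies Condition \ref{cond}. As in \cite{CGR}, take $C=H_1$, $f=0$ and $\bs Ax:=(x,\ldots,x,Ax,\ldots,Ax)$.

A Cartesian product of pseudomonotone operators need not be pseudomonotone, so in (\ref{eq:ystep}) we apply Algorithm \ref{alg:cut} to each block separately. The inequalities of Lemma \ref{lem:cut}(i) add up over the blocks, and Lemma \ref{lem:avg} applies to each block. The proof of Theorem \ref{th:main} uses nothing else about $\Pi$, so its conclusions hold with $\bs A$ in place of $A$ and with the residuals taken blockwise. This strengthens \cite[Theorem 6.5]{CGR}.

\subsection{The split minimization and split zeros problems}

Let $F:H_1\to\mathbb{R}$ and $G:H_2\to\mathbb{R}$ be continuously differentiable and pseudoconvex. Their gradients are pseudomonotone, and the corresponding variational inequalities characterize their minimizers over $C$ and $Q$. Suppose that $A$ maps some minimizer of $F$ over $C$ to a minimizer of $G$ over $Q$. By Theorem \ref{th:main}, Algorithm \ref{alg:main} converges strongly to the point with this property that is nearest to $x^0$.

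Finally, for $C=H_1$ and $Q=H_2$ the SVIP asks for $x$ with $f(x)=0$ and $g(Ax)=0$. Under Condition \ref{cond:mono}, Theorem \ref{th:opt} gives $\|f(x)\|\le\varepsilon$ and $\|g(Ax)\|\le\varepsilon$ after $O(R/\varepsilon)$ $A$-calls and $O(R^2/\varepsilon^2)$ evaluations of $f$ and $g$.

\end{document}
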